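# Degree Heterogeneity Identifies Link Externalities in a Single Large Network

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider link formation with nonparametric homophily, individual fixed effects, an unknown shock distribution and a payoff from common friends. One large dense pairwise stable network is observed. We show that the externality, the homophily function, the fixed effects and the shock distribution are identified up to location and scale whenever the shock distribution is real analytic and the fixed effects are bounded and continuously distributed. The result needs no covariates, no special regressor and no restriction on the sign or strength of the externality or on equilibrium selection. For merely continuous shock distributions we give a necessary and sufficient condition at regular equilibria. Identification fails exactly at the linear probability network and the shifted Chung–Lu network, where even the sign of the externality is unidentified. Any nonzero homophily excludes both exceptions. We also identify a nonparametric externality and give a consistent least squares estimator.

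# 1 Introduction

Two people with many friends in common are likely to be friends themselves. Common friends may make the relationship more valuable. Alternatively, both people may be popular, in which case they link with each other and with the same third parties for unrelated reasons. Under the first explanation a new link induces further links, and under the second it does not. The analyst who must choose between them often has one network, observed once.

Graham (2017) treats popularity as a fixed effect in a dyadic logit model. Gao (2020) shows that the dyadic model remains identified when the homophily function and the shock distribution are unknown. Neither model has externalities. Gao closes by asking whether a single large network can separate degree heterogeneity from link externality, especially when the externality may be negative. We answer this question for dense networks in the model

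$$D_{ij}=\mathbf 1\{w(X_i,X_j)+A_i+A_j+\gamma S_{ij}\ge U_{ij}\},\qquad S_{ij}=\frac1n\sum_k D_{ik}D_{jk},\qquad U_{ij}\sim_{iid}F,\tag{1}$$

where $w$, $\gamma$, $F$ and the fixed effects $A_i$ are all unknown.

There are two difficulties. First, in a large network $S_{ij}$ is itself essentially a function of the two individuals' types, so an unknown $F$ and unknown fixed effects might absorb it. Second, the game can have many equilibria. Individuals with the same $(X_i,A_i)$ may then occupy different positions, and popularity need not rank the fixed effects. That ranking is the first step of Gao's argument.

Our main result, Theorem 1, identifies the whole model at every equilibrium when $F$ is real analytic. Theorem 2 drops all smoothness of $F$ and lists exactly the regular equilibria at which identification fails. Theorem 3 replaces $\gamma S_{ij}$ by an unknown function of $S_{ij}$. Theorem 4 gives a consistent estimator.

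The main proof differences out the externality rather than the fixed effects. If two inequivalent structures explain the same network, some transformation of the link probability must be additive in the two individuals. The common-friends kernel must then be, up to additive terms, a function of the *sum* of their indexes. We prove that this is possible only when the link probability is a finite sum of exponentials and a linear term. Such a function cannot be both nonconstant and bounded on the real line.

The closest work is Gao, Li and Xu (2026), who study strategic link formation with fixed effects. They obtain bounds when $F$ is unknown and point identification when it is logistic. Their framework covers sparse networks, which ours does not. Graham and Pelican (2020) test for externalities under a logit null with degree heterogeneity. Dano, Graham and Sbai Sassi (2026) allow arbitrary dyad effects, using logistic shocks and several waves of the network. Sheng (2020), de Paula, Richards-Shubik and Tamer (2018) and Gao and Li (2026) obtain bounds in games without fixed effects. Candelaria (2020) uses a special regressor to handle an unknown $F$, and Zeleneev (2026) allows nonparametric heterogeneity, both without externalities. To our knowledge, point identification of (1) with unknown $F$ and no special regressor is new.

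Our description of large networks builds on graph limit theory (Lovász, 2012). Fixed-point equations like (2) below appear for exponential random graphs in Chatterjee and Diaconis (2013), Mele (2017) and Eldan and Gross (2018). With homogeneous individuals and positive externalities, those models have the graph limits of Erdős–Rényi networks. Heterogeneity is therefore the source of identification here. The exceptions in Theorem 2 resemble the reflection problem of Manski (1993), and their absence elsewhere resembles the role of nonlinearity in Brock and Durlauf (2007).

Section 2 states the model and the main results. Section 3 discusses normalization, and Section 4 contains the main proofs. Section 5 gives the extensions and Section 6 concludes. The Appendix derives the large-network limit.

# 2 Basic Model and Main Results

## 2.1 Model Specification

We observe characteristics $X_i$ and a symmetric adjacency matrix $D$ with zero diagonal that satisfies (1) for all $i\ne j$. This is pairwise stability with transfers (Bloch and Jackson, 2006). A solution exists almost surely, because any maximizer of

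$$\sum_{i<j}D_{ij}\big(w(X_i,X_j)+A_i+A_j-U_{ij}\big)+\frac{\gamma}{n}\,\#\{\text{triangles of }D\}$$

is one. The observed solution may be selected in any way.

**Assumption 1** (Homophily Function). *$\mathcal X=\mathrm{Supp}(X_i)\subset\mathbb R^k$ is compact. The function $w$ is symmetric and continuous, and $w(x,x)=0$.*

**Assumption 2** (Shocks). *The $U_{ij}$ are i.i.d. and independent of $(X,A)$. Their CDF $F$ is continuous and strictly increasing on $\mathbb R$.*

**Assumption 3** (Random Sampling). *The $(X_i,A_i)$ are i.i.d.*

We write $G=F^{-1}$. The dependence between $X_i$ and $A_i$ is unrestricted, and $\mathcal X$ may be a single point.

**Definition 1** (Limit Network). A *limit network* of the model is a standard probability space $(\Omega,\mu)$, a pair $(X,A)$ on it with the law of $(X_i,A_i)$, and a symmetric measurable $P:\Omega^2\to[0,1]$ such that, almost everywhere,

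$$P(u,u')=F\big(w(X_u,X_{u'})+A_u+A_{u'}+\gamma S(u,u')\big),\qquad S(u,u')=\int P(u,z)P(z,u')\,d\mu(z).\tag{2}$$

A structure $(\tilde w,\tilde A,\tilde\gamma,\tilde F)$ *rationalizes* this network if $\tilde w$ and $\tilde F$ satisfy Assumptions 1 and 2, $\tilde A:\Omega\to\mathbb R$ is measurable, and (2) holds for this structure with the same $X$ and $P$.

A point $u$ may carry more information than $(X_u,A_u)$, such as the clique that an individual has coordinated on. The next result, proved in Appendix A, connects Definition 1 to the data.

**Proposition 1** (Large-Network Limit). *Under Assumptions 1–3, the following holds almost surely. Every sequence of solutions of (1), with $n\to\infty$, has a subsequence and an associated limit network such that*

$$\frac1{n^m}\sum_{i_1,\dots,i_m}\prod_{l}\varphi_l(X_{i_l})\prod_{ll'\in\Gamma}D_{i_li_{l'}}\to\int\prod_l\varphi_l(X_{u_l})\prod_{ll'\in\Gamma}P(u_l,u_{l'})\,d\mu^{m}$$

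*along that subsequence, for every simple graph $\Gamma$ on $\{1,\dots,m\}$ and all continuous $\varphi_1,\dots,\varphi_m$.*

We thus take the population of observables to be $(\Omega,\mu,X,P)$. Theorem 4 confirms that identification in this sense leads to consistent estimation from one finite network.

## 2.2 Analytic Shock Setting

**Assumption 4** (Bounded, Nondiscrete Heterogeneity). *$A_i$ is bounded. For at least one $x$, the set $\{a:(x,a)\in\mathrm{Supp}(X_i,A_i)\}$ is uncountable.*

**Assumption 5** (Analytic Shocks). *$F$ is real analytic on $\mathbb R$, with $F'>0$.*

**Discussion of Assumptions**

Assumption 4 holds whenever a bounded $A_i$ is continuously distributed given $X_i$. The support may be arbitrarily short and may have gaps. Some heterogeneity is necessary, since a constant $P$ is consistent with every $\gamma$.

Assumption 5 defines an infinite-dimensional class. It contains the logistic, normal, Gumbel, Cauchy and Student distributions, and their finite mixtures. Theorem 2 shows that infinite differentiability would not suffice.

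**Theorem 1** (Identification at Every Equilibrium). *Suppose Assumptions 1–5 hold. Take any $\gamma\in\mathbb R$ and any limit network. If $(\tilde w,\tilde A,\tilde\gamma,\tilde F)$ rationalizes it and $\tilde F$ satisfies Assumption 5, then there are $c>0$ and $d\in\mathbb R$ such that*

$$\tilde w=cw,\qquad \tilde A=cA+d\ \text{ a.e.},\qquad\tilde\gamma=c\gamma,\qquad \tilde F^{-1}=cF^{-1}+2d\ \text{ on }(0,1).\tag{3}$$

*Conversely, every structure of the form (3) rationalizes the network.*

## 2.3 Continuous Shock Setting

We now drop Assumption 5, for both the true and the competing structure. In exchange we restrict the true equilibrium.

**Assumption 6** (Regular Equilibrium).

*(i) $\mathrm{Supp}(X_i,A_i)=\{(x,a):x\in\mathcal X,\ a\in I_x\}$, where each $I_x$ is a nondegenerate compact interval with endpoints continuous in $x$.*

*(ii) $P(u,u')=p(X_u,A_u;X_{u'},A_{u'})$ a.e., where $p$ is continuous and strictly increasing in each fixed effect.*

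*(iii) Let $R(x,x')=p(x,I_x;x',I_{x'})$. For each $x$, the set $\bigcup_{x'}\mathrm{int}\,R(x,x')$ is an interval.*

**Discussion of Assumptions**

Part (ii) holds at every limit network if $\gamma=0$. It also holds at every limit network if $F$ is $L$-Lipschitz and $2L|\gamma|<1$ (Appendix B). Part (iii) is automatic when $\mathcal X$ is connected. With discrete characteristics, it requires the ranges of link probabilities in different cells to overlap. No regularity is imposed on the competing structure.

Let $R=\bigcup_{x,x'}R(x,x')$. Without analyticity, the data can determine $F^{-1}$ only on $R$.

**Definition 2** (Exceptional Networks). A limit network is *exceptional* if, almost everywhere, either

- (E1) $P(u,u')=b(u)+b(u')$ for some function $b$, or
- (E2) $P(u,u')=\alpha+\sigma\beta(u)\beta(u')$ for some constant $\alpha$, sign $\sigma=\pm1$ and function $\beta>0$.

Case (E1) is the linear probability model. Case (E2) with $\alpha=0$ is the model of Chung and Lu (2002).

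**Theorem 2** (Necessary and Sufficient Condition). *Suppose Assumptions 1–3 and 6 hold.*

*(i) If the limit network is not exceptional, every structure that rationalizes it satisfies (3), with the last identity holding on $R$.*

*(ii) If it is exceptional, then for every $\tilde\gamma$ in a neighborhood of zero it is rationalized by a structure with coefficient $\tilde\gamma$, an infinitely differentiable $\tilde F$ and a unique limit network. In particular, the sign of $\gamma$ is unidentified.*

*(iii) It can be exceptional only if $w\equiv0$ and, on $R$, $F^{-1}(p)$ is either a polynomial of degree at most two or of the form $\kappa_0+\kappa_1p+\kappa_2\log|p-\alpha|$.*

Thus any nonzero homophily identifies the model for every continuous $F$, even if it comes from one binary characteristic. Part (ii) concerns limiting frequencies. It does not exclude information at finer scales, such as that used by Bresler and Nagaraj (2018) for exponential random graphs.

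# 3 Normalization

The transformation (3), with $\tilde U_{ij}=cU_{ij}+2d$, leaves the solutions of (1) unchanged at every $n$ and preserves the assumptions. This proves the converse in Theorem 1. It also shows that location and scale cannot be identified.

The restriction $w(x,x)=0$ is another normalization. Any continuous symmetric $w$ satisfies it after we subtract $\frac12w(x,x)+\frac12w(x',x')$ from it and add $\frac12w(X_i,X_i)$ to $A_i$.

Following the interquantile normalization of Gao (2020), we can select one member of (3) by setting

$$F(0)=\tfrac14,\qquad F(1)=\tfrac34.\tag{4}$$

Then $\gamma$ is measured in interquartile ranges of the shock. Quantities that are invariant under (3) are point identified. They include the sign of $\gamma$ and the marginal effect $\gamma F'(F^{-1}(p))$ of $S$ on a link probability $p$.

# 4 Proof of Main Results

Throughout, $(w,A,\gamma,F)$ and $(\tilde w,\tilde A,\tilde\gamma,\tilde F)$ rationalize the same network, and $\tilde G=\tilde F^{-1}$.

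## 4.1 Construction of the Space of Types

We first turn almost-everywhere statements into identities between continuous functions. Describing a vertex by its row of link probabilities is standard in graph limit theory (Lovász, 2012, Chapter 13; see also Auerbach, 2022). For use in Section 5, we allow the externalities to be $h(S)$ and $\tilde h(S)$ for continuous $h,\tilde h$, and we allow $A$ to be unbounded.

**Lemma 1** (Types). *We may replace $\Omega$ by a Polish space $T$, on which $\mu$ has full support, with the following properties.*

*(i) The characteristics $x(t)$, the fixed effects $a(t),\tilde a(t)$ and the kernels $P,S$ are continuous. Equation (2) holds for both structures at every point of $T^2$.*

*(ii) The set $\{t:|a(t)|\le M\}$ is compact for every $M$, and $(x,a)$ maps $T$ onto $\mathrm{Supp}(X_i,A_i)$.*

*(iii) A type $t$ is determined by $x(t)$ and its row $r_t=P(t,\cdot)$.*

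*Proof.* Let $T$ be the support of the law of $t(u)=(X_u,A_u,\tilde A_u,P(u,\cdot))$ in $\mathcal X\times\mathbb R^2\times L^2(\mu)$. For $t=(x,a,\tilde a,r)$ and $t'=(x',a',\tilde a',r')$, put

$$S(t,t')=\langle r,r'\rangle,\qquad P(t,t')=F\big(w(x,x')+a+a'+h(S(t,t'))\big).$$

These continuous functions agree a.e. with the original kernels. Each identity in (i) holds a.e. between continuous functions, so it holds everywhere.

For the same reason, every $t\in T$ satisfies $r=F\big(w(x,X_\cdot)+a+A_\cdot+h(\mathbf Pr)\big)$ in $L^2$, where $\mathbf P$ is the integral operator with kernel $P$. This operator is compact. Hence $r$ lies in a compact subset of $L^2$ when $|a|\le M$. Also, $2\tilde a=\tilde G(P(t,t))-\tilde h(S(t,t))$ is then bounded. This gives the compactness in (ii). The image of $T$ under $(x,a)$ is therefore closed and has full measure, so it equals the support.

Finally, $r_t$ determines $S(t,\cdot)$. Given $x(t)$, the two structural equations then determine $a(t)$ and $\tilde a(t)$. ∎

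In the rest of Section 4, $A$ is bounded. So $T$ is compact, and $R=P(T^2)$ is a compact subset of $(0,1)$. We write $T_x=\{t:x(t)=x\}$. Some $T_x$ is uncountable, so $P$ is not constant.

## 4.2 Differencing Out the Externality

Suppose that

$$\tilde G=cG+2d\ \text{ on }R,\qquad\tilde\gamma=c\gamma,\qquad c>0.\tag{5}$$

Put $e=\tilde a-ca-d$. Subtracting the two structural equations gives $(\tilde w-cw)(x,x')+e(t)+e(t')=0$. Setting $t=t'$ yields $e=0$, and then $\tilde w=cw$. It therefore suffices to establish (5).

When $(\gamma,\tilde\gamma)\neq(0,0)$, define

$$H=\tilde\gamma G-\gamma\tilde G,\qquad v=\tilde\gamma w-\gamma\tilde w,\qquad b=\tilde\gamma a-\gamma\tilde a.$$

The common-friends term cancels, and we obtain

$$H(P(t,t'))=v(x,x')+b(t)+b(t'),\qquad v(x,x)=0.\tag{6}$$

Suppose $H$ is constant on $R$. Since $G$ and $\tilde G$ are strictly increasing, $\gamma$ and $\tilde\gamma$ must be nonzero and of the same sign. Then (5) holds with $c=\tilde\gamma/\gamma$. It remains to study nonconstant $H$, and the case $\gamma=\tilde\gamma=0$.

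## 4.3 A Rigidity Lemma

We use two classical facts.

- *Bernstein–Widder theorem* (Widder, 1941, Chapter VI, §21). Let $J$ be an open interval. If $g$ is continuous on $2J$ and the kernel $g(s+s')$ is positive semidefinite on $J\times J$, then $g(y)=\int e^{\lambda y}d\nu(\lambda)$ on $2J$ for a nonnegative measure $\nu$ on $\mathbb R$.
- Polynomials are dense in $L^2(\bar\nu)$ whenever $\int e^{\epsilon|\lambda|}d\bar\nu<\infty$ for some $\epsilon>0$.

**Lemma 2** (Rigidity). *Let $J$ be a bounded open interval. Let $\mu_1,\dots,\mu_N$ be nonzero finite measures on $\mathbb R$ with compact supports $C_j$, and let $k_j$ be infinitely differentiable on $J+C_j$. Suppose that, for some function $g$,*

$$\sum_{j}\int k_j(s+\ell)\,k_j(s'+\ell)\,d\mu_j(\ell)=g(s+s'),\qquad s,s'\in J.\tag{7}$$

*Then there is a finite set $\mathcal L\subset\mathbb R$ such that $g$, and each $k_j$ on each component of $J+C_j$, is a linear combination of the functions $e^{\lambda y}$, $\lambda\in\mathcal L$. If $N=1$ and $J+C_1$ is an interval, then $\mathcal L$ has at most one element.*

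*Proof.* Translate so that $J=(-\epsilon,\epsilon)$. Each $J+C_j$ has finitely many components. After splitting the measures, we may assume that each $J+C_j$ is an interval. Every gap of $C_j$ is then shorter than $2\epsilon$. The longest gap is attained, so we can fix $\delta<\epsilon$ such that all gaps are shorter than $2\delta$.

Let $\mathcal H=\bigoplus_jL^2(\mu_j)$. For a polynomial $q$, let $\xi_q(s)\in\mathcal H$ have $j$-th component $\ell\mapsto(q(\partial)k_j)(s+\ell)$. The left side of (7) is a Gram kernel, so $g$ has a Bernstein–Widder measure $\nu$. Differentiating (7) gives

$$\langle\xi_q(s),\xi_{q^*}(s')\rangle=\int q(\lambda)q^*(\lambda)e^{\lambda(s+s')}d\nu(\lambda)\tag{8}$$

for all polynomials $q,q^*$.

*Each point of the support of $\nu$ produces an exponential.* Fix $\lambda_0\in\mathrm{Supp}(\nu)$. Let $\chi_m$ be the indicator of $\{|\lambda-\lambda_0|<1/m\}$, scaled to have unit norm in $L^2(\nu)$. The measure

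$$d\bar\nu=(1+(\lambda-\lambda_0)^2)\,e^{2\delta|\lambda|}\,d\nu$$

has an exponential moment, because $\delta<\epsilon$. Choose polynomials $q_m$ with $\|q_m-\chi_m\|_{L^2(\bar\nu)}\le1/m$. By (8),

$$\|\xi_{q_m}(0)\|\to1,\qquad\sup_{|s|\le\delta}\big\|\xi_{q_m}'(s)-\lambda_0\xi_{q_m}(s)\big\|\to0.$$

Put $\psi_{mj}(y)=e^{-\lambda_0y}(q_m(\partial)k_j)(y)$. Squaring the second norm and integrating over $|s|<\delta$ gives

$$\int\psi_{mj}'(y)^2\,e^{2\lambda_0y}\,\mu_j\big((y-\delta,y+\delta)\big)\,dy\to0.$$

On the convex hull of $C_j$, the function $y\mapsto\mu_j((y-\delta,y+\delta))$ is positive and lower semicontinuous. It is therefore bounded away from zero there. By the Cauchy–Schwarz inequality, the oscillation of $\psi_{mj}$ on that hull tends to zero.

Since $\|\xi_{q_m}(0)\|\to1$, a subsequence of $\xi_{q_m}(0)$ converges in $\mathcal H$ to a unit vector of the form

$$\big(\alpha_j(\lambda_0)\,e^{\lambda_0\ell}\big)_{j\le N},\qquad\alpha(\lambda_0)\in\mathbb R^N\setminus\{0\}.$$

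*There are finitely many such points.* Let $\lambda_1\ne\lambda_0$ be another point of the support. The two families of indicators eventually have disjoint supports. By (8), the two limit vectors are orthogonal:

$$\sum_j\alpha_j(\lambda_0)\alpha_j(\lambda_1)\int e^{(\lambda_0+\lambda_1)\ell}\,d\mu_j(\ell)=0.$$

All the integrals are positive. Hence $\alpha(\lambda_0)$ and $\alpha(\lambda_1)$ have different sign patterns in $\{-,0,+\}^N$, and $\mathcal L=\mathrm{Supp}(\nu)$ has at most $3^N$ points. When $N=1$ the equation is impossible, so $\mathcal L$ has at most one point.

Finally, take $q(\lambda)=\prod_{\lambda_0\in\mathcal L}(\lambda-\lambda_0)$. By (8), $\xi_q(s)=0$ for all $s\in J$. By continuity, $q(\partial)k_j=0$ on $J+C_j$. Solving this differential equation proves the lemma. ∎

## 4.4 Identification under Analytic Shocks

We prove Theorem 1. Fix $x$ as in Assumption 4, so that $T_x$ is uncountable.

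We use the following consequence of the identity theorem. Let $\Psi$ be real analytic on $J^2$ for an open interval $J$, and let $B\subset J$ have an accumulation point in $J$. If

$$\Psi(s,s')=\tfrac12\Psi(s,s)+\tfrac12\Psi(s',s')\tag{9}$$

holds on $B^2$, then it holds on $J^2$. To see this, extend it in one variable at a time.

If $\gamma=\tilde\gamma=0$, put $\Lambda=\tilde G\circ F$. On $T_x^2$ we have $\Lambda(a+a')=\tilde a+\tilde a'$. So $\Psi(a,a')=\Lambda(a+a')$ satisfies (9) on $\mathbb R^2$. Thus $\Lambda$ is affine, and (3) follows.

Otherwise we may assume $\gamma\ne0$, exchanging the two structures if necessary. The argument below uses Assumption 4 only through the compactness of $T$ and the uncountability of $T_x$, so this exchange is legitimate. If the analytic function $H$ is constant on $(0,1)$, then (3) follows from Section 4.2. We suppose that it is not, and derive a contradiction.

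Let $\bar R\subset(0,1)$ be a compact interval containing $R$ in its interior. On $\bar R$, the function $H$ is finite-to-one, and $Z=\{p\in\bar R:H'(p)=0\}$ is finite. Put $\ell(z)=v(x,x(z))+b(z)$. For $t\in T_x$, the following identities hold in $C(T)$:

$$G(r_t)=w(x,x(\cdot))+a(t)+a(\cdot)+\gamma\mathbf Pr_t,\qquad H(r_t)=b(t)+\ell.\tag{10}$$

**Step 1: Rows have tangent directions.** Let $t_m\to t$ in $T_x$ with $t_m\neq t$. By Lemma 1(iii) we can define

$$\tau_m=\frac{r_{t_m}-r_t}{\|r_{t_m}-r_t\|_\infty}.$$

Differencing the first equation in (10) gives $g_m\tau_m=\kappa_m+\gamma\mathbf P\tau_m$. Here $\kappa_m$ is a scalar, and $g_m\to G'(r_t)>0$ uniformly. The scalars $\kappa_m$ are bounded, and the functions $\mathbf P\tau_m$ are bounded and equicontinuous. Hence a subsequence of $\tau_m$ converges uniformly to some $\tau\in C(T)$ with $\|\tau\|_\infty=1$.

Differencing the second equation in (10) and taking limits shows that

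$$H'(r_t(z))\,\tau(z)\ \text{ does not depend on }z\in T.\tag{11}$$

**Step 2: The function $b$ is finite-to-one on $T_x$.** If not, compactness gives a sequence as in Step 1 with $b(t_m)=b(t)$. For each $z$ we then have $H(r_{t_m}(z))=H(r_t(z))$ and $r_{t_m}(z)\to r_t(z)$. Since $H$ is finite-to-one, $r_{t_m}(z)=r_t(z)$ for large $m$. Thus $\tau(z)=0$ for every $z$, which contradicts $\|\tau\|_\infty=1$.

**Step 3: Some nonisolated type avoids $Z$.** Call $t\in T_x$ *critical* if $r_t$ takes a value in $Z$. Let $\{z_k\}$ be a countable dense subset of $T$.

Suppose $t$ is critical and not isolated in $T_x$. Then the constant in (11) is zero. Since $\tau$ is continuous and nonzero, $\tau(z_k)\neq0$ for some $k$. So $r_t(z_k)\in Z$, and

$$b(t)\in H(Z)-\ell(z_k).$$

This leaves countably many values of $b(t)$. By Step 2, it leaves countably many types $t$. The isolated points of $T_x$ are also countable. Since $T_x$ is uncountable, it contains a type $t_0$ that is neither isolated nor critical.

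**Step 4: Nearby types lie on an analytic curve.** Let $\mathcal I_1,\dots,\mathcal I_N$ be the components of $\mathrm{int}\,\bar R\setminus Z$ that meet $r_{t_0}(T)$. Let $K_j$ be the analytic inverse of $H$ on $\mathcal I_j$. The sets $T^j=r_{t_0}^{-1}(\mathcal I_j)$ partition $T$ into sets that are both open and compact. Number them so that $t_0\in T^1$. Let $\mu_j$ be the image under $\ell$ of the restriction of $\mu$ to $T^j$. Its support is $C_j=\ell(T^j)$.

Put $s_0=b(t_0)$, which equals $\ell(t_0)$. Let $J$ be an open interval around $s_0$, small enough that $J+C_j\subset H(\mathcal I_j)$ for all $j$ and $2J\subset H(\mathcal I_1)$.

For $t\in T_x$ near $t_0$, the row $r_t$ maps each $T^j$ into $\mathcal I_j$. Hence $r_t=K_j(b(t)+\ell)$ on $T^j$. Take two such types $t,t'$ and write $s=b(t)$, $s'=b(t')$. Then

$$P(t,t')=K_1(s+s'),\qquad S(t,t')=\Sigma(s,s'):=\sum_j\int K_j(s+\ell)K_j(s'+\ell)\,d\mu_j(\ell).$$

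The function $\Psi(s,s')=G(K_1(s+s'))-\gamma\Sigma(s,s')$ is real analytic on $J^2$. At these types it equals $a(t)+a(t')$. By Step 2, their values of $b$ accumulate at $s_0$. So (9) holds on $J^2$, and $\partial_s\partial_{s'}\Psi=0$. That is,

$$\sum_j\int K_j'(s+\ell)K_j'(s'+\ell)\,d\mu_j(\ell)=\gamma^{-1}(G\circ K_1)''(s+s').$$

**Step 5: Contradiction.** By Lemma 2, both $K_1'$ and $(G\circ K_1)''$ are finite real exponential sums near $2s_0$. Near that point, $K_1$ and $G\circ K_1$ therefore agree with functions $\bar K$ and $\bar M$ on $\mathbb R$, each a polynomial plus a finite real exponential sum.

The identity $\bar K=F\circ\bar M$ holds near $2s_0$. Both sides are real analytic on $\mathbb R$, so it holds everywhere. Hence $\bar K$ is bounded on $\mathbb R$. A bounded function of this form is constant, as its leading terms at $\pm\infty$ show. But $K_1$ is strictly monotone. This contradiction proves Theorem 1. ∎

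## 4.5 Identification under Continuous Shocks

We prove Theorem 2. By Assumption 6(ii) and Lemma 1(iii), $T$ can be identified with $\mathrm{Supp}(X_i,A_i)$.

Let $O_x=\bigcup_{x'}\mathrm{int}\,R(x,x')$. Any two of these intervals intersect, so $O=\bigcup_xO_x$ is an open interval with closure $R$. We use two facts repeatedly.

- *Pexider's equation.* If $\varphi$ is continuous and $\varphi(s+s')=\varphi_1(s)+\varphi_2(s')$ on a nondegenerate rectangle, then $\varphi$ is affine on the corresponding interval.
- *Overlap.* Suppose that on each $R(x,x')$ a function is a linear combination of fixed functions that are linearly independent on every interval. Then its coefficients are locally constant on $O$, so they are the same throughout $R$.

If $\gamma=\tilde\gamma=0$, these facts show that $\tilde G$ is affine in $G$ on $R$, which is (5). For part (i), it remains to show that a nonconstant $H$ in (6) makes the network exceptional.

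**Step 1: $H$ is strictly monotone.** Suppose that $b(x,\cdot)$ is not injective for some $x$. It then has a local extremum at an interior point $a_0$ of $I_x$. Since $p$ is strictly increasing in $a$, equation (6) shows that $H$ has a local extremum at $p(x,a_0;x',a')$ for every $(x',a')$.

A function on an interval has only countably many local extreme values. So the continuous function $b(x',\cdot)$ takes countably many values and is constant, for every $x'$. Then $H$ is constant on each $R(x,x')$, hence on $R$, contrary to assumption.

Thus every $b(x,\cdot)$ is injective, and $H$ is injective on each interval $p(x,I_x;x',a')$. The interiors of these intervals cover $O$. A continuous, locally injective function on an interval is strictly monotone. So $H$ has a continuous inverse $K$ on $H(R)$.

**Step 2: $K$ is affine or exponential.** At least one of the two structures has a nonzero externality. Denote its components by $G^*,\gamma^*,w^*,a^*$.

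Fix $x$ and put $J=\mathrm{int}\,b(T_x)$. Define $\ell$ as in Section 4.4, with law $\mu_1$ and support $C_1$. Then $J+C_1=H(O_x)$ is an interval. Index $T_x$ by $s=b(t)$. The starred structural equation reads

$$\gamma^*\int K(s+\ell)K(s'+\ell)\,d\mu_1(\ell)=G^*(K(s+s'))-a^*(s)-a^*(s').$$

Convolve in $s$ and in $s'$ with $\rho'$, where $\rho$ is a smooth probability density with small support. The last two terms vanish. We obtain (7) with $N=1$ and $k_1=(K*\rho)'$, on a slightly shorter interval $J$ for which $J+C_1$ is still an interval.

By Lemma 2, $(K*\rho)'$ is a multiple of a single exponential $e^{\lambda y}$. The multiple is nonzero because $K$ is strictly monotone. The exponent does not depend on $\rho$, since $(K*\rho_1)'*\rho_2=(K*\rho_2)'*\rho_1$. Letting the support of $\rho$ shrink gives $K''=\lambda K'$ on $H(O_x)$ in the sense of distributions.

The intervals $H(O_x)$ intersect pairwise, so one affine or exponential formula holds on all of $H(R)$. After rescaling $v$ and $b$ and shifting $b$, either

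$$P=v(x,x')+b(t)+b(t')\qquad\text{or}\qquad P=\alpha+\sigma e^{v(x,x')}\beta(t)\beta(t'),\quad\beta=e^b.$$

**Step 3: $v$ vanishes.** In the first case write $s=b(t)$ and $s'=b(t')$. Integration gives

$$S=ss'+s\,m(x')+s'\,m(x)+m_2(x,x')\tag{12}$$

for some functions $m$ and $m_2$. By Pexider's equation and overlap, $G^*(p)-\gamma^*p^2/2$ is an affine function $\kappa_0+\kappa_1p$ on $R$.

Substitute this into the starred equation and collect the terms that involve $s$. We find that

$$a^*(x,s)-\gamma^*s^2/2-\kappa_1s-\gamma^*s\,\big[v(x,x')-m(x')\big]$$

is constant in $s$. Hence $v(x,x')-m(x')$ does not depend on $x'$. Since $v(x,x)=0$, we get $v(x,x')=m(x')-m(x)$. As $v$ is symmetric, $v=0$, which is (E1).

In the second case write $E=e^v$. Integration gives

$$S=q(x,x')\,|P-\alpha|+e(t)+e(t')\tag{13}$$

for a continuous function $e$, where

$$q(x,x')\,E(x,x')=\int E(x,x(z))\,E(x(z),x')\,\beta(z)^2\,d\mu(z).$$

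By Pexider's equation, $G^*(p)-\gamma^*q(x,x')|p-\alpha|$ is affine in $\log|p-\alpha|$ on $R(x,x')$. By overlap, $q$ is constant. All the functions $E(x,\cdot)$ are therefore fixed points of one integral operator with a strictly positive kernel.

Given $x$ and $x'$, let $\kappa=\min_{x''}E(x,x'')/E(x',x'')$. The function $E(x,\cdot)-\kappa E(x',\cdot)$ is a nonnegative continuous fixed point that vanishes somewhere, so it vanishes everywhere. Evaluating it at $x$ and at $x'$ gives $1=\kappa E(x,x')$ and $E(x,x')=\kappa$. Thus $E=1$, which is (E2). This proves part (i).

**Step 4: The exceptional networks.** Under (E1) put $H_0(p)=p$ and $g_0(p)=p^2/2$. Under (E2) put $H_0(p)=\sigma\log|p-\alpha|$ and $g_0(p)=q|p-\alpha|$, where $q=\int\beta^2d\mu$. In the latter case $\alpha\notin R$, because $P$ is strictly increasing in each fixed effect. Equations (12) and (13) with $v=0$ provide continuous functions $b_0$ and $e$ such that

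$$H_0(P)=b_0(t)+b_0(t'),\qquad S=g_0(P)+e(t)+e(t').\tag{14}$$

For small $|\tilde\gamma|$, the function $\tilde G=H_0+\tilde\gamma g_0$ has derivative bounded away from zero on $R$. Extend it to a smooth increasing bijection from $(0,1)$ to $\mathbb R$, keeping a lower bound on its derivative that is uniform in $\tilde\gamma$. Set $\tilde a=b_0-\tilde\gamma e$ and $\tilde w=0$. By (14),

$$\tilde G(P)=\tilde a(t)+\tilde a(t')+\tilde\gamma S.$$

By Appendix B, this structure has a unique limit network when $|\tilde\gamma|$ is small. This proves part (ii).

Finally, (14) and the true equation give

$$(G-\gamma g_0)(P)=w(x,x')+(a+\gamma e)(t)+(a+\gamma e)(t').$$

By Pexider's equation and overlap, $G-\gamma g_0$ is affine in $H_0$ on $R$. This is the stated form of $F^{-1}$. It follows that $w(x,x')$ is a sum of one function evaluated at $t$ and at $t'$. Since $w$ vanishes on the diagonal, $w\equiv0$. This proves part (iii). ∎

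# 5 Extensions

## 5.1 Unknown Externality Function

Replace $\gamma S$ in (1) and (2) by $h(S)$, where $h$ is an unknown continuous function on $[0,1]$ with $h(0)=0$. We assume that a pairwise stable network exists. Proposition 1 continues to hold.

**Theorem 3** (Nonparametric Externality). *Suppose Assumptions 1–3 hold, and let $(\tilde w,\tilde A,\tilde h,\tilde F)$ rationalize a limit network. Assume one of the following.*

*(i) $\mathrm{Supp}(X_i,A_i)=\mathcal X\times\mathbb R$.*

*(ii) Assumption 4 holds, $F$ and $\tilde F$ satisfy Assumption 5, $h$ and $\tilde h$ are real analytic on a neighborhood of $[0,1]$, and $\sup F'\cdot\sup_{[0,1]}|h'|<1$.*

*Then (3) holds, with $\tilde\gamma=c\gamma$ replaced by $\tilde h=ch$. This last identity holds on the range of $S$ in case (i), and on $[0,1]$ in case (ii).*

Case (i) is the full-support setting of Gao (2020). It restricts neither smoothness nor the equilibrium. Its proof is an identification-at-infinity argument in the sense of Chamberlain (1986). We match very popular individuals with very unpopular ones, so that they have almost no common friends while the sum of their fixed effects varies freely.

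*Proof.* Put $\Lambda=\tilde G\circ F$. On $T_x^2$,

$$\Lambda\big(a+a'+h(S)\big)-\tilde h(S)=\tilde a+\tilde a'.\tag{15}$$

*Case (i).* By Lemma 1, $T_x$ contains a type with any given fixed effect. Since $w$ and $h$ are bounded, $S(t,t')\le\int r_{t'}\,d\mu\to0$ as $a(t')\to-\infty$, uniformly in $t$.

Fix $y,\delta,\delta'\in\mathbb R$. Choose two types with fixed effects $M$ and $M+\delta$, and two with fixed effects $y-M$ and $y-M+\delta'$. The double difference of (15) over these types eliminates its right side. Letting $M\to\infty$ gives

$$\Lambda(y+\delta+\delta')-\Lambda(y+\delta)-\Lambda(y+\delta')+\Lambda(y)=0.$$

As $\Lambda$ is continuous and increasing, $\Lambda(y)=cy+2d$ with $c>0$.

With $e=\tilde a-ca-d$, equation (15) becomes $(\tilde h-ch)(S)+e(t)+e(t')=0$. Letting $a(t')\to-\infty$ shows that $e$ is constant on $T_x$, and then that this constant is zero. This holds for every $x$. For arbitrary pairs we are left with

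$$(\tilde w-cw)(x,x')+(\tilde h-ch)(S)=0.$$

The same limit gives $\tilde w=cw$. Hence $\tilde h=ch$ on the range of $S$.

*Case (ii).* Fix $x$ as in Assumption 4. For each $a\in\mathbb R$, consider the equation

$$r=F\big(w(x,x(\cdot))+a+a(\cdot)+h(\mathbf Pr)\big),\qquad r\in C(T),\quad 0\le r\le1.$$

Its right side is a contraction, so it has a unique solution $r(a)$. In particular, $r_t=r(a(t))$ for $t\in T_x$. By the analytic implicit function theorem in Banach spaces (Buffoni and Toland, 2003, Chapter 4), $r(a)$ is real analytic in $a$.

Put $S(a,a')=\int r(a)r(a')\,d\mu$. The left side of (15) is now a real-analytic function of $(a,a')\in\mathbb R^2$. It satisfies (9) on the square of an infinite bounded set, hence everywhere. Thus (15) holds on $\mathbb R^2$ for a suitable function $\tilde a(a)$.

The argument of case (i) gives $\Lambda(y)=cy+2d$, and $\tilde h=ch$ on the range of $S(a,a')$. This range contains $(0,1)$, because $S(a,a)$ is continuous and tends to $0$ and $1$ as $a\to\mp\infty$. The conclusions for $\tilde A$ and $\tilde w$ follow as in Section 4.2. ∎

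## 5.2 Consistent Estimation

Return to model (1). Let $\Theta$ be a set of triples $(w,\gamma,F)$ that satisfy Assumptions 1, 2 and 5 and the normalization (4). Suppose that $\Theta$ is compact when $w$ and $F$ carry the uniform norm. Suppose also that it contains the normalized true value, and that $|A_i|\le\bar A$ for a known $\bar A$.

Let $(\hat w,\hat\gamma,\hat F,\hat A)$ be any minimizer over $\Theta\times[-\bar A,\bar A]^n$ of

$$\sum_{i\neq j}\Big(D_{ij}-\tilde F\big(\tilde w(X_i,X_j)+\tilde A_i+\tilde A_j+\tilde\gamma S_{ij}\big)\Big)^2.$$

The estimator uses the observed $S_{ij}$ as a regressor and never solves the game.

**Theorem 4** (Consistency under Arbitrary Selection). *Under Assumptions 1–5, almost surely, for every sequence of solutions of (1),*

$$|\hat\gamma-\gamma|+\|\hat w-w\|_\infty+\|\hat F-F\|_\infty+\frac1n\sum_i(\hat A_i-A_i)^2\to0.$$

The proof is in Appendix A.

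# 6 Conclusion

A single dense network separates a common-friends externality from degree heterogeneity without knowledge of the shock distribution. With analytic shocks this holds at every equilibrium. With continuous shocks it holds at every regular equilibrium outside two explicit families, neither of which has any homophily.

Additivity of the fixed effects is essential to the argument. If $w+A_i+A_j$ were replaced by an unrestricted function of the two types, that function could absorb $\gamma S$ in (2). We have not obtained convergence rates, and we do not cover sparse networks. It also remains open whether a nonlinear externality is identified at every equilibrium when the fixed effects are bounded and interactions are strong.

# Appendix

## A Large-Network Limits

We allow a general continuous externality $h$. For an $n\times n$ matrix write $\|M\|_2=\|M\|_F/n$. Let $S=D^2/n$, and define

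$$\Pi_{ij}=F\big(w(X_i,X_j)+A_i+A_j+h(S_{ij})\big).$$

Let $\omega_F$ and $\omega_h$ be the moduli of continuity of $F$ and $h$.

### Proof of Proposition 1

**Step 1: Common friends have low complexity.** We use Maurey's sampling argument (Pisier, 1981). Draw $m$ columns of $D$ independently and uniformly. Let $\zeta_i^m\in\{0,1\}^m$ be row $i$ of those columns, and put $S_{ij}^m=\langle\zeta_i^m,\zeta_j^m\rangle/m$.

This is unbiased for $S_{ij}$, with variance at most $1/m$. Some choice of columns therefore satisfies $\|S-S^m\|_2\le m^{-1/2}$. As $D$ varies, there are at most $2^{mn}$ possible matrices $S^m$.

**Step 2: Almost surely, $\|D-\Pi\|_{op}/n\to0$ uniformly over solutions $D$.** Condition on $(X,A)$. Fix $m$ and $\epsilon>0$, and put $\eta=\omega_h(\epsilon)$. For each of the possible matrices $S^m$, define

$$V_{ij}=w(X_i,X_j)+A_i+A_j+h(S_{ij}^m),\qquad D_{ij}^\circ=\mathbf 1\{U_{ij}\le V_{ij}\}\quad(i\neq j),$$

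with $D^\circ_{ii}=0$. Apply Hoeffding's inequality, together with a net of the unit sphere for the first bound below. Outside an event of probability $\exp(O(n)-c_0\epsilon^2n^2)$, where $c_0>0$ is an absolute constant,

$$\|D^\circ-F(V)\|_{op}\le\epsilon n,\qquad n^{-2}\,\#\{i\ne j:|U_{ij}-V_{ij}|\le\eta\}\le\omega_F(2\eta)+\epsilon.$$

By a union bound and the Borel–Cantelli lemma, these inequalities eventually hold for all $2^{mn}$ matrices at once.

Now take any solution $D$ and its approximation $S^m$. All but a fraction $1/(m\epsilon^2)$ of the entries satisfy $|S_{ij}-S_{ij}^m|\le\epsilon$. On those entries, $D_{ij}\ne D_{ij}^\circ$ requires $|U_{ij}-V_{ij}|\le\eta$, and $|\Pi_{ij}-F(V_{ij})|\le\omega_F(\eta)$. Hence

$$\|D-D^\circ\|_2^2\le\frac1{m\epsilon^2}+\omega_F(2\eta)+\epsilon,\qquad\|\Pi-F(V)\|_2^2\le\frac1{m\epsilon^2}+\omega_F(\eta)^2.$$

Use $\|M\|_{op}/n\le\|M\|_2$. Let $n\to\infty$, then $m\to\infty$, and then $\epsilon\to0$ along a sequence. This proves the claim. It also follows that

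$$\|S-\Pi^2/n\|_2\le2\|D-\Pi\|_{op}/n\to0.\tag{16}$$

**Step 3: Passage to the limit.** Give individual $i$ the label

$$u_i=(X_i,A_i,Y_i,\zeta_i^1,\zeta_i^2,\dots),$$

where $Y_i$ is any uniformly bounded scalar that we wish to carry along. Let $\Omega$ be the Polish space of labels. The empirical law of $(X_i,A_i)$ converges almost surely to its population law, and the other coordinates lie in a compact space. So the empirical laws $\mu_n$ of the labels converge weakly along a subsequence to some $\mu$.

Each $S^m$ is a bounded continuous function on $\Omega^2$. By Step 1 and weak convergence,

$$\|S^m-S^{m'}\|_{L^2(\mu^2)}\le m^{-1/2}+m'^{-1/2}.$$

Let $S^\infty$ be the limit of $S^m$ in $L^2(\mu^2)$. Define $P$ and $\Pi^m$ by the formula for $\Pi$, with $S^\infty$ and $S^m$ respectively in place of $S$. As $m\to\infty$, we have $\Pi^m\to P$ in $L^2(\mu^2)$, and $\|\Pi^m-\Pi\|_2\to0$ uniformly in $n$.

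For fixed $m$, the squared $L^2$ norm of

$$S^m(u,u')-\int\Pi^m(u,z)\Pi^m(z,u')\,d\mu_n(z)$$

is a sum of integrals of bounded continuous functions against powers of $\mu_n$. It therefore converges to the corresponding norm under $\mu$. Letting $m\to\infty$ and using (16) gives $S^\infty(u,u')=\int P(u,z)P(z,u')\,d\mu(z)$. Thus $P$ is a limit network.

In a subgraph frequency, replacing $D$ by $\Pi$ one edge at a time changes the value by $O(\|D-\Pi\|_{op}/n)$. Replacing $\Pi$ by $\Pi^m$ changes it by $O(\|\Pi-\Pi^m\|_2)$. The frequencies computed from $\Pi^m$ converge by weak convergence. This proves Proposition 1. ∎

### Proof of Theorem 4

Work on the event of Proposition 1, and let $\hat\Pi$ be the matrix of fitted probabilities. The true parameter is feasible, so

$$\|\hat\Pi-\Pi\|_2^2\le2n^{-2}\langle D-\Pi,\hat\Pi-\Pi\rangle+O(1/n).$$

Fix $\epsilon>0$. In $\hat\Pi-\Pi$, replace $S$ by $S^m$ for a large fixed $m$, and round $(X_i,A_i,\hat A_i)$ to a fine finite grid. Compactness makes the functions in $\Theta$ equicontinuous. We therefore obtain a matrix within $\epsilon$ of $\hat\Pi-\Pi$ in $\|\cdot\|_2$. It has entries in $[-1,1]$ and rank at most some $r$ that does not depend on $n$.

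Its inner product with $D-\Pi$ is at most $\sqrt r\,n\|D-\Pi\|_{op}$, which is $o(n^2)$ by Step 2. Since $\epsilon$ is arbitrary, $\|\hat\Pi-\Pi\|_2\to0$.

From any subsequence, extract a further one along which $(\hat w,\hat\gamma,\hat F)\to(\tilde w,\tilde\gamma,\tilde F)\in\Theta$ and Step 3 applies with $Y_i=\hat A_i$. The approximation by $S^m$ in Step 3 carries $\|\hat\Pi-\Pi\|_2\to0$ to the limit. Hence $(\tilde w,Y,\tilde\gamma,\tilde F)$ rationalizes the limit network.

By Theorem 1 and (4), $(\tilde w,\tilde\gamma,\tilde F)=(w,\gamma,F)$ and $Y=A$ a.e. Weak convergence then gives $n^{-1}\sum_i(\hat A_i-A_i)^2\to0$. Every subsequence has such a further subsequence, which proves the theorem. ∎

## B Weak Interactions

Suppose $A_i$ is bounded, $F$ is $L$-Lipschitz and $2L|\gamma|<1$. On any $\Omega$, the right side of (2) is a contraction in the essential supremum norm, with constant $2L|\gamma|$. It preserves the closed set of kernels that are continuous functions of $(X_u,A_u;X_{u'},A_{u'})$. Its unique fixed point is therefore such a function $p$, which is determined by the law of $(X_i,A_i)$.

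Consider two types with the same characteristics and with fixed effects that differ by $\delta>0$. Let $\Delta$ be the uniform distance between their rows. Then $\Delta\le L(\delta+|\gamma|\Delta)$, so

$$|\gamma|\Delta\le\frac{L|\gamma|}{1-L|\gamma|}\,\delta<\delta.$$

Against every partner, the index of the higher type exceeds that of the lower type by at least $\delta-|\gamma|\Delta>0$. Thus $p$ is strictly increasing in each fixed effect.
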